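\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Jac}{\mathcal{J}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Ms}{M_\star}
\newcommand{\Us}{U_\star}
\newcommand{\Vs}{V_\star}
\newcommand{\Ss}{\Sigma_\star}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Hidden Restricted Isometry and the Convergence of Unregularized Algorithms for Asymmetric Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entrywise sampling has no restricted isometry property in the usual norms. Matrix completion algorithms are therefore analyzed one at a time, using penalties, fresh samples or leave-one-out sequences. This paper shows that a change of norm removes the obstacle. Given $O(\mu rn\log n)$ random entries of a $\mu$-incoherent rank-$r$ matrix with at most $n$ rows and columns, there is with high probability a submultiplicative norm in which sampling is close to the identity on all factored rank-$r$ matrices at once. We deduce a general convergence theorem. If an iteration built from standard matrix operations converges locally and linearly on fully observed matrices, then from spectral initialization it also completes matrices at essentially the same rate, with no regularization and no sample splitting. The sample size has the optimal order when the condition number is bounded. The results cover vanilla gradient descent with constant step size, heavy-ball acceleration, deep factorizations, scaled gradient descent, alternating least squares and singular value projection.
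\end{abstract}

\section{Introduction}

In matrix completion, a matrix $\Ms\in\mathbb{R}^{d_1\times d_2}$ of rank $r$ must be reconstructed from its entries on a random set $\Omega$. Let $\mathcal{P}_\Omega$ set the other entries to zero, let $p$ be the sampling probability, and write
\[
\R\triangleq p^{-1}\mathcal{P}_\Omega,\qquad n\triangleq d_1+d_2,\qquad d\triangleq\min\{d_1,d_2\}.
\]
Most practical methods keep factors $X\in\mathbb{R}^{d_1\times r}$ and $Y\in\mathbb{R}^{d_2\times r}$ and decrease
\begin{equation}\label{eq:f}
f(X,Y)\triangleq\frac1{2p}\fn{\mathcal{P}_\Omega(XY^\top-\Ms)}^2 .
\end{equation}
They use the same observations in every iteration. The versions with guarantees often differ from them: they penalize large rows \cite{SL}, project the factors \cite{TMC}, add the balancing term $\frac18\fn{X^\top X-Y^\top Y}^2$ \cite{CLL}, or draw new observations at every step \cite{JNS}.

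\subsection{Motivations}

Zhang, Chen, Li, Pang and Gong \cite{Z} proved that gradient descent on \eqref{eq:f} needs none of these devices after spectral initialization. For square matrices with incoherence $\mu$ and condition number $\kappa$, their theorem assumes $p\gtrsim\mu^3r^3\kappa^{16}\log n/n$ and a step size that vanishes as $n$ grows. Their experiments suggest much more: a constant step works, and the runs with and without the balancing term nearly coincide. This raises a question that is not specific to gradient descent. \emph{Which algorithms for factorizing a matrix keep working, unchanged, when almost all of its entries are missing?}

A general answer would follow from an inequality
\begin{equation}\label{eq:wish}
\|(\R-\Id)(XY^\top)\|\le\delta\,\|X\|\,\|Y\|\quad\text{for all }X,Y,
\end{equation}
with small $\delta$ in a submultiplicative norm. Sampling would then be a small perturbation, and the dependence of the iterates on $\Omega$ would be irrelevant.

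In the operator norm \eqref{eq:wish} is false, because $\R$ annihilates $e_ie_j^\top$ for $(i,j)\notin\Omega$. Keeping track of row norms does not repair it. Take $r=1$, let all entries of $y$ equal $d_2^{-1/2}$, and let $y'_j=\pm d_2^{-1/2}$, with the plus sign when $(i,j)\in\Omega$. Both vectors are perfectly incoherent, yet the $i$-th entry of $(\R-\Id)(xy^\top)y'$ is about $2(1-p)x_i$. A suitable norm must detect that $y'$ is correlated with $\Omega$, so it should itself depend on $\Omega$.

\subsection{Contributions}

\begin{itemize}
\item[1)] We prove that \eqref{eq:wish} holds with $\delta=22\sqrt{\mu r\log n/(pd)}$ in a norm that depends on $\Omega$ and $\Ms$ (Theorem~\ref{thm:norm}). This norm dominates the operator norm and the rescaled row norm, and the singular vectors of $\Ms$ have bounded size in it. No algorithm has to compute it.
\item[2)] We prove that local linear convergence under full observation implies linear convergence for matrix completion, for every method in a broad class (Theorem~\ref{thm:main}). The hypothesis involves no sampling, no incoherence and no uniformity in the dimension. For a fixed method and bounded $\kappa$, the conclusion needs $O(\mu rn\log n)$ entries.
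\item[3)] We apply these theorems to standard algorithms (Section~\ref{sec:app}). For example, the unregularized heavy-ball method needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations for accuracy $\varepsilon$. Scaled gradient descent without projection, alternating least squares without resampling, and singular value projection need $\kappa^2\mu rn\log n$ entries, up to powers of $\log\kappa$.
\end{itemize}

\subsection{Related Work}

Cand\`es and Recht \cite{CR} established exact completion by nuclear norm minimization. Order $\mu rn\log n$ entries are necessary for any method \cite{CT}, even when $\kappa=1$ \cite{H2}. Hariri \cite{H1} and Yan et al.\ \cite{Y} recently showed that the convex program attains this order.

Unregularized iterations have mostly been studied by leave-one-out arguments. These treat gradient descent for positive semidefinite matrices \cite{MWCC}, for rectangular matrices with the balancing term \cite{CLL} and without it \cite{Z}, and from small initialization \cite{MF}. They also treat singular value projection \cite{JMD,DC}. All the resulting sample bounds are at least quadratic in $r$, as is the bound for projected scaled gradient descent \cite{TMC}.

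Two recent papers reach linear dependence on $r$ with specially designed non-convex methods. Cai, Lu and You \cite{CLY} combine Riemannian iterations with a multiscale initialization that splits the sample. Hariri \cite{H2} gives a smooth spectral continuation method that reuses $O(\mu rn\log n)$ entries. Their bounds depend on $\kappa$ logarithmically and not at all, respectively, which is better than the dependence obtained here.

The closest work in technique is \cite{H2}. It expands its iteration to finite order in the sampling mask and bounds moments of nested masks, an approach that goes back to \cite{CT}. Lemma~\ref{lem:moment} below is an estimate of the same kind. Its proof uses auxiliary tensor factors, as in \cite{B,MS}. The new steps are the extension to expressions of every degree on a single event, the norm that this produces, and the convergence theorem for a whole class of methods.

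\subsection{Organization}

Section~\ref{sec:alg} defines the class of algorithms. Section~\ref{sec:conv} states the two main theorems and outlines their proofs. Section~\ref{sec:app} treats particular methods, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Algorithms}\label{sec:alg}

Let $\Ms=\Us\Ss\Vs^\top$ be a compact singular value decomposition (SVD). We scale the largest singular value to $1$, so the smallest is $1/\kappa$. Fix a number $\bar\kappa>1$ with $\bar\kappa\ge\kappa$, and put $\II\triangleq[1/\bar\kappa,1]$. Spectral initialization computes the rank-$r$ truncated SVD
\[
\mathcal{T}_r(\R(\Ms))=U_0\Sigma_0V_0^\top .
\]
Vanilla gradient descent (VGD) starts at $X_0=U_0\Sigma_0^{1/2}$, $Y_0=V_0\Sigma_0^{1/2}$. With $G_k=\R(X_kY_k^\top-\Ms)$, it iterates
\begin{equation}\label{eq:vgd}
X_{k+1}=X_k-sG_kY_k,\qquad Y_{k+1}=Y_k-sG_k^\top X_k .
\end{equation}

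To describe the general case, put $d_0=r$ and say that a $d_a\times d_b$ matrix has \emph{type} $(a,b)$, where $a,b\in\{0,1,2\}$. Types are kept distinct even when dimensions coincide, and all operations must respect them.

\begin{definition}[Matrix Method]\label{def:method}
The state $z$ of a matrix method is a tuple of matrices of types $(1,0)$, $(2,0)$ and $(0,0)$. An iteration computes the next state by a fixed finite list of instructions. A matrix is \emph{available} if it is a state entry or the result of an earlier instruction. Each instruction forms one of the following from available matrices:
\begin{enumerate}[label=(I\arabic*),leftmargin=*]
\item an identity matrix, a transpose, a product, or a linear combination with fixed real coefficients;
\item $\varphi(A)$, where $A$ has type $(a,a)$ and $\varphi$ is a fixed function, holomorphic near the spectrum of $A$, with $\varphi(\bar x)=\overline{\varphi(x)}$;
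\item $\R(Z)$, where $Z$ is a fixed real linear combination of $\Ms$ and of products $XY^\top$ with $X,Y$ of types $(1,0),(2,0)$;
\item the minimizer of $f(X,Y)$ over one factor, with the other factor given.
\end{enumerate}
The matrices $Z$ in (I3) and $XY^\top-\Ms$ in (I4) are called \emph{queries}. Two designated available matrices $X_k,Y_k$ give the estimate $M_k=X_kY_k^\top$ at iteration $k$.

Each state entry is initialized as $U_0h(\Sigma_0)$, $V_0h(\Sigma_0)$ or $h(\Sigma_0)$, according to its type, where its function $h$ is real analytic near $\II$. The same formulas with $\Us,\Ss,\Vs$ define the reference state $z_\star$.
\end{definition}

The \emph{length} of a method is its total number of state entries, instructions and terms in linear combinations. Extra state entries can hold momentum or further layers. Instruction (I2) includes inverses, square roots and spectral projectors, and hence preconditioning, orthonormalization and truncation across a spectral gap.

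We call $K$ a \emph{conditioning bound} for the method if the following hold.
\begin{itemize}
\item All coefficients have modulus at most $K$.
\item Each $h$ is holomorphic and bounded by $K$ within distance $1/K$ of $\II$.
\item Suppose the iteration is run at $z_\star$ with $\R=\Id$, for any target with singular values in $\II$. Then each $\varphi$ is holomorphic and bounded by $K$ within distance $1/K$ of the spectrum of its argument, and each given factor in (I4) has smallest singular value at least $1/K$.
\end{itemize}
By compactness, a finite $K$ exists whenever these runs are well defined.

\section{Convergence Guarantees}\label{sec:conv}

We make the two standard assumptions throughout.

\begin{assumption}[Bernoulli Sampling]
Each position belongs to $\Omega$ independently with probability $p$.
\end{assumption}

\begin{assumption}[Incoherence, \cite{CR}]
With $\nu_a\triangleq\mu r/d_a$, we have $\|\Us\|_{2,\infty}^2\le\nu_1$ and $\|\Vs\|_{2,\infty}^2\le\nu_2$. Here $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row.
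\end{assumption}

For a continuously differentiable $h:[1/\kappa,1]\to\mathbb{C}$, put $[h]\triangleq\sup_x\big(|h(x)|+|xh'(x)|\log\kappa\big)$. Define
\begin{equation}\label{eq:delta}
\delta\triangleq22\sqrt{\frac{\mu r\log n}{pd}} .
\end{equation}

\begin{theorem}[Hidden Restricted Isometry]\label{thm:norm}
There is an absolute constant $C_0$ with the following property. If $\delta\le1$, then with probability at least $1-n^{-10}$ there are norms $\tn{\cdot}$ on the complex matrices of each type such that:
\begin{enumerate}[label=(\alph*)]
\item $\op{A}\le\tn{A}=\tn{A^\top}$, $\ \tn{AB}\le\tn{A}\,\tn{B}$ and $\tn{I}=1$;
\item $\tn{\Us},\tn{\Vs}\le C_0$, and $\tn{h(\Ss)}\le C_0[h]$ for all $h$;
\item for all $X$ of type $(1,0)$ and all $Y$ of type $(2,0)$,
\[
\tn{(\R-\Id)(XY^\top)}\le\delta\,\tn{X}\,\tn{Y};
\]
\item $\|X\|_{2,\infty}\le\sqrt{\nu_a}\,\tn{X}$ for all real $X$ of type $(a,0)$, $a=1,2$.
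\end{enumerate}
\end{theorem}

The matrices in (c) may depend on $\Omega$ in any way. The next definition concerns only the case $\R=\Id$.

\begin{definition}[Convergence under Full Observation]\label{def:conv}
A \emph{solution state} is a fixed point of the fully observed iteration at which all queries vanish and the estimate equals the target. A matrix method \emph{converges locally at rate} $\rho\in(0,1)$ if the following holds for every target $\Us\Ss\Vs^\top$, of any size and rank, with singular values in $\II$. From every real state $z$ in some neighborhood of $z_\star$, the fully observed iterates $z_k$ are well defined and tend to a solution state $z_\infty$, with
\begin{equation}\label{eq:local}
\|z_k-z_\infty\|\le C\rho^k\|z-z_\star\|\qquad(k\ge0).
\end{equation}
The neighborhood and the constant $C$ may depend arbitrarily on the target and its size.
\end{definition}

\begin{theorem}[From Factorization to Completion]\label{thm:main}
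Suppose that a matrix method converges locally at rate $\rho$, and let $\bar\rho\in(\rho,1)$. Let $K$ be a conditioning bound with
\[
K\ge\max\{2,\ \bar\kappa,\ (\bar\rho-\rho)^{-1},\ (1-\bar\rho)^{-1}\}.
\]
There is an exponent $c$, depending only on the length of the method, such that the following holds with $\Lambda=K^c$. If
\begin{equation}\label{eq:p}
p\ge(22\Lambda)^2\,\frac{\mu r\log n}{d},
\end{equation}
that is, if $\Lambda\delta\le1$, then on the event of Theorem~\ref{thm:norm} the sampled iterates are well defined. For all $k\ge0$ they satisfy
\begin{align}
\op{M_k-\Ms}&\le\Lambda\delta\,\bar\rho^{\,k},\label{eq:c1}\\
\max_{i,j}|[M_k-\Ms]_{ij}|&\le\frac{\mu r}{\sqrt{d_1d_2}}\,\Lambda\delta\,\bar\rho^{\,k},\label{eq:c2}\\
\|X_k\|_{2,\infty}\le\Lambda\sqrt{\nu_1},&\quad\ \|Y_k\|_{2,\infty}\le\Lambda\sqrt{\nu_2}.\label{eq:c3}
\end{align}
After one fixed orthogonal change of basis in $\mathbb{R}^r$, every state entry stays within $\Lambda\delta$ of its value at $z_\star$ in operator norm.
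\end{theorem}

Three features of Theorem~\ref{thm:main} deserve comment.
\begin{itemize}
\item[1)] The factor $\Lambda$ does not depend on $d_1,d_2,r$ or $\mu$. Thus \eqref{eq:p} has the optimal order, for every rank and aspect ratio.
\item[2)] Implicit regularization is a property of the whole class. Every method in it keeps its factors incoherent, and factors that start balanced stay nearly balanced.
\item[3)] One event serves all methods and all times. The method and its parameters may therefore be chosen after looking at the data.
\end{itemize}

\subsection{Proof Roadmap}

\textbf{Construction of the norm.} A \emph{word} is an expression built from $\Us$, $\Vs$ and functions of $\Ss$ by products and by normalized entrywise masks. A moment computation bounds all words of length $O(\log n)$, up to a factor polynomial in $n$. Longer words are handled deterministically. We cut them into pieces of length about $\log n$, and each cut costs a power of $n$, which is a constant per letter. The resulting bound holds for every length, so we can apply it to high powers of a word and remove the remaining polynomial factor. The norm of a matrix is then the cost of its cheapest expansion in words.

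\textbf{Removal of the dimension.} The linearization of a matrix method at $z_\star$ couples at most two singular values at a time. Its spectrum can therefore be read from $3\times3$ targets of rank two. Cauchy's formula turns this into bounds in $\tn{\cdot}$ that do not depend on the dimension. Analytic continuation extends the family of solution states to a ball whose radius is also independent of the dimension. Sampling fixes these states and changes the iteration by order $\delta$, so they remain attracting.

\section{Applications}\label{sec:app}

We consider the following methods. All but the third start from the same factors as VGD.
\begin{itemize}
\item BGD is gradient descent on $f$ plus the balancing term.
\item The heavy-ball method \cite{P} adds $\beta$ times the previous displacement, initially zero, to \eqref{eq:vgd}.
\item Depth-$q$ descent is gradient descent on all factors of $XS_1\cdots S_{q-2}Y^\top$, where the $S_j$ are $r\times r$. Each factor is initialized with $h(x)=x^{1/q}$.
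\item ScaledGD \cite{TMC} multiplies the two gradients in \eqref{eq:vgd} on the right by $(Y_k^\top Y_k)^{-1}$ and $(X_k^\top X_k)^{-1}$, respectively.
\item Alternating least squares (ALS) minimizes $f$ over $X$ and then over $Y$.
\item Singular value projection (SVP) \cite{JMD} iterates $M_{k+1}=\mathcal{T}_r(M_k-\R(M_k-\Ms))$.
\end{itemize}

\begin{table}[h]
\centering
\caption{Rates under full observation.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
\hline
Method & Parameters & Rate $\rho_0$\\
\hline
VGD, BGD & $0<s<1$ & $\max\{1-s/\bar\kappa,\,2s-1\}$\\
Heavy ball & $s=\frac{(1+\rho_0)^2}{2}$, $\beta=\rho_0^2$ & $\frac{\sqrt{2\bar\kappa}-1}{\sqrt{2\bar\kappa}+1}$\\
Depth $q$ & $0<s<2/q$ & $\max\{1-s\bar\kappa^{2/q-2},\,qs-1\}$\\
ScaledGD & $0<s<1$ & $\max\{1-s,\,2s-1\}$\\
\hline
\end{tabular}
\end{table}

\begin{corollary}\label{cor}
For each method in Table~\ref{tab} and each $\bar\rho\in(\rho_0,1)$, Theorem~\ref{thm:main} holds with
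\[
\Lambda=\Big(\frac{\bar\kappa}{(\bar\rho-\rho_0)(1-\bar\rho)}\Big)^{c}.
\]
The exponent $c$ is absolute, except that it depends on $q$ for depth-$q$ descent.
\end{corollary}

VGD and BGD have the same rate, in agreement with the experiments of \cite{Z}. For the heavy-ball method, $\bar\rho=(1+\rho_0)/2$ gives $O(\sqrt{\bar\kappa}\log(1/\varepsilon))$ iterations from $\mathrm{poly}(\bar\kappa)\,\mu rn\log n$ entries.

We have not tracked the exponent $c$. For a given method, direct use of Theorem~\ref{thm:norm} yields an explicit power of $\kappa$. Put $\ell\triangleq1+\log\kappa$.

\begin{theorem}\label{thm:explicit}
There is an absolute constant $c_1$ such that the following hold for all $k\ge0$ on the event of Theorem~\ref{thm:norm}.
\begin{enumerate}[label=(\alph*)]
\item If $p\ge(2\ell)^{c_1}\kappa^2\mu r\log n/d$, then SVP, ALS, and ScaledGD with $s=2/3$ satisfy $\op{M_k-\Ms}\le2^{-k}/\kappa$.
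\item If $p\ge(2\ell)^{c_1}\kappa^4\mu r\log n/d$ and $0<s\le1/2$, then VGD satisfies $\op{M_k-\Ms}\le(1-\frac{s}{4\kappa})^k/\kappa$.
\end{enumerate}
\end{theorem}

The factor $\kappa^2$ in (a) is already needed for the spectral estimate to be accurate in the sense of \cite[Theorem 3.4]{CLY}.

\section{Conclusion}\label{sec:concl}

At the optimal sampling rate, entrywise sampling satisfies a uniform restricted isometry inequality in a norm adapted to the observations. As a consequence, a matrix method that converges locally on fully observed matrices also completes well-conditioned incoherent matrices, without modification. The results concern noiseless data, known rank and spectral initialization, and the absolute constants are large. They do not cover random initialization or entrywise nonlinear updates.

\appendices

\section{Proof of Theorem \ref{thm:norm}}

Let $\Xi_{ij}=p^{-1}\mathbf{1}\{(i,j)\in\Omega\}-1$. Then $(\R-\Id)(Z)=\Xi\circ Z$, where $\circ$ is the entrywise product. Put $\nu=\mu r/d$ and $m=2\lceil\log n\rceil+2\le8\log n$. By \eqref{eq:delta},
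\begin{equation}\label{eq:m}
2e\sqrt{2m\nu/p}\le\delta\le1 .
\end{equation}
Since $\mu\ge1$, we also have $1/n\le\nu_a\le\nu\le1$. Define
\[
H_{12}=\Xi/\delta,\qquad H_{21}=\Xi^\top/\delta,\qquad H_{aa}=I/\nu_a\quad(a=1,2).
\]

Fix a set of real typed matrices, called \emph{letters}, that is closed under transposition. A \emph{word} is a letter, a product $\omega\omega'$ of two words, or a \emph{bracket}
\[
[\omega\,|\,\omega']\triangleq H_{ab}\circ(\omega\omega'),
\]
where $\omega,\omega'$ are words of types $(a,0),(0,b)$ with $a,b\in\{1,2\}$. Thus a word is a binary tree, and its \emph{length} $N$ is the number of leaves. It has fewer than $N$ brackets, and its value is linear in the value of each subtree. The transpose of a word is a word of the same length.

\subsection{A Moment Bound}

A \emph{frame} is a deterministic real matrix $A$ of type $(a,0)$, $a\in\{1,2\}$, with $\op{A}\le1$ and $\|A\|_{2,\infty}^2\le\nu_a$.

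\begin{lemma}\label{lem:moment}
Let $\omega$ be a word of type $(0,0)$ with at most $2m$ brackets. Suppose that its letters are frames, transposed frames and deterministic contractions of type $(0,0)$. Then $\op{\mathbb{E}\,\omega}\le1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the brackets form a forest.} Erasing the brackets leaves a product $D_0\prod_{u=1}^{v}(A_u^\top B_uD_u)$. Here the $D_u$ are contractions, and $A_u,B_u$ are frames of a common type $(a,0)$. We call $u$ a vertex of type $a$. Let $\alpha_{u,i}^\top$ and $\beta_{u,i}^\top$ be the $i$-th rows of $A_u$ and $B_u$.

Each bracket begins with some $B_u$ and ends with some $A_{u'}^\top$, where $u<u'$. We regard it as an edge $uu'$. Writing $H$ for the mask of the relevant type, we have
\begin{align*}
\omega&=\sum_{\mathbf{i}=(i_1,\dots,i_v)}\ \Big(\prod_{\text{edges }uu'}[H]_{i_ui_{u'}}\Big)\,T(\mathbf{i}),\\
T(\mathbf{i})&\triangleq D_0\prod_{u=1}^v\big(\alpha_{u,i_u}\beta_{u,i_u}^\top D_u\big).
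\end{align*}
The bar of a bracket lies in a gap between two consecutive vertices. Any other edge passing over that gap comes from an enclosing bracket. Hence, in any nonempty set of edges, an outermost one is the only edge over its gap. A cycle passes over each gap an even number of times, so the graph is a forest.

\emph{Step 2: sums with identified labels.} Partition the vertices into classes, each containing vertices of one type. Let $\lambda_a$ be the number of vertices of type $a$ minus the number of classes of type $a$. We claim that
\begin{equation}\label{eq:chain}
\Big\|\sum_{\mathbf{i}\text{ constant on classes}}T(\mathbf{i})\Big\|_{\mathrm{op}}\le\nu_1^{\lambda_1}\nu_2^{\lambda_2}.
\end{equation}
A class with one vertex contributes the contraction $A_u^\top B_u$. To each larger class, of type $a$ say, attach an auxiliary tensor factor $\mathbb{R}^{d_a}$. Replace its first vertex, its intermediate vertices and its last vertex by
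\begin{gather*}
\sum_i\alpha_{u,i}\beta_{u,i}^\top\otimes e_i^\top,\qquad
\sum_i\alpha_{u,i}\beta_{u,i}^\top\otimes e_ie_i^\top,\\
\sum_i\alpha_{u,i}\beta_{u,i}^\top\otimes e_i,
\end{gather*}
respectively. Extend these operators and the $D_u$ by the identity on the other auxiliary factors present at their position. Their ordered product is the sum in \eqref{eq:chain}.

The first operator has squared norm
\[
\Big\|\sum_i\|\beta_{u,i}\|^2\alpha_{u,i}\alpha_{u,i}^\top\Big\|_{\mathrm{op}}\le\nu_a,
\]
and the last obeys the same bound by symmetry. Each intermediate operator is block diagonal with norm at most $\nu_a$. A class of size $j$ therefore contributes at most $\nu_a^{j-1}$. This proves \eqref{eq:chain}.

\emph{Step 3: cumulants.} Suppose that $b_a$ edges carry $H_{aa}$ and $w$ edges carry the random mask. Let $\chi_j$ be the $j$-th cumulant of $\Xi_{11}$, so that $\chi_1=0$. For $j\ge2$, the number $p^j\chi_j$ is the sum of $(-1)^{l-1}(l-1)!\,p^l$ over the partitions of $\{1,\dots,j\}$, where $l$ is the number of blocks. There are at most $j^j$ ordered partitions, so $|\chi_j|\le e^jj!\,p^{1-j}$.

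Apply the moment--cumulant formula to the $w$ random edges. By independence, a joint cumulant vanishes unless all its edges carry the same position of $\Xi$. Thus $\mathbb{E}\,\omega$ is a sum over partitions $\pi$ of these edges into blocks of size at least two. The term for $\pi$ is
\[
\delta^{-w}\nu_1^{-b_1}\nu_2^{-b_2}\prod_{B\in\pi}\chi_{|B|}
\]
times a sum as in \eqref{eq:chain}. Its classes are generated by identifying the two ends of each deterministic edge, and the ends of equal type within each block.

The deterministic edges form a forest, so $\lambda_a\ge b_a$. The whole forest has $v-w-b_1-b_2$ components, and identifications cannot increase this number. The identified graph has $v-\lambda_1-\lambda_2$ vertices and, apart from loops, at most $|\pi|$ distinct edges. Therefore
\[
(\lambda_1-b_1)+(\lambda_2-b_2)\ge w-|\pi| .
\]
With $\theta=\nu/p$, it follows that
\[
\op{\mathbb{E}\,\omega}\le(e/\delta)^w\sum_\pi\theta^{\,w-|\pi|}\prod_{B\in\pi}|B|!\,.
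\]
The sum of $\prod_B|B|!$ over partitions with $l$ blocks is at most $w!/l!\le w^{w-l}$ times the number of compositions of $w$ into $l$ parts. There are at most $2^w$ compositions in all. Since $l\le w/2$ and $w\theta\le2m\theta\le1$, we obtain $\op{\mathbb{E}\,\omega}\le(2e/\delta)^w(2m\theta)^{w/2}$. This is at most $1$ by \eqref{eq:m}.
\end{proof}

\subsection{Words of Every Length}

From now on the letters are $\Us,\Vs$ and their transposes, all $h(\Ss)$ with $h$ real and $[h]\le1$, and the matrix units $e_ie_j^\top$ of every type. We call the matrix units \emph{pins}.

\begin{lemma}\label{lem:words}
There is an absolute constant $C_3$ such that, with probability at least $1-n^{-10}$, every word $\omega$ of every length $N$, with $J$ pins, satisfies
\begin{equation}\label{eq:words}
\op{\omega}\le C_3^{N}n^{3J}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: short words.} For $\tau\in[0,1]$, let $P_\tau$ project onto the coordinates at which $\Ss$ exceeds $\kappa^{\tau-1}$. For $\tau\in[-1,0)$, let $P_\tau=I$. Then
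\begin{equation}\label{eq:layer}
h(\Ss)=\int_{-1}^1g(\tau)P_\tau\,\mathrm{d}\tau,\qquad|g|\le[h],
\end{equation}
where $g(\tau)=h(1/\kappa)$ for $\tau<0$ and $g(\tau)=\frac{\mathrm{d}}{\mathrm{d}\tau}h(\kappa^{\tau-1})$ for $\tau\ge0$.

Fix a word of length $N\le m$, and replace each letter $h(\Ss)$ by some $P_\tau$. The matrix $F_i=n^{-1/2}e_ie_1^\top$ of type $(a,0)$ is a frame if $a\ne0$ and a contraction if $a=0$. Every pin equals $nF_iF_j^\top$ for some $i,j$, and
\[
[\omega]_{ij}^2\,e_1e_1^\top=n^2(F_i^\top\omega F_j)^2 .
\]
Lemma~\ref{lem:moment} gives $\mathbb{E}[\omega]_{ij}^2\le n^{2J+2}$, and hence $\mathbb{E}\fn{\omega}\le n^{J+2}$. Returning to the original letters, multilinearity and \eqref{eq:layer} give
\[
\mathbb{E}\sup\fn{\omega}\le2^Nn^{J+2},
\]
where the supremum is over all choices of the functions $h$.

Apart from these functions and the positions of the pins, there are at most $C^N$ words of length $N$, with $C$ absolute. The pins have at most $n^{2J}$ positions. Taking $C_2=4C$ and summing, we get
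\[
\mathbb{E}\sup_{\omega:\,N\le m}\frac{\fn{\omega}}{C_2^Nn^{3J+2}}\le1 .
\]
By Markov's inequality, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:short}
\fn{\omega}\le C_2^Nn^{3J+12}\quad\text{whenever }N\le m .
\end{equation}
The rest of the proof is deterministic.

\emph{Step 2: long words.} Let $C_3=(e^{16}C_2)^2$. We show by induction on $N$ that all words satisfy
\begin{equation}\label{eq:long}
\fn{\omega}\le C_3^Nn^{3J+12}.
\end{equation}
Let $N>m$. Descending from the root, always into the longer subtree, we find a subword $\omega'$ of length $N'\in(m/2,m]$. Suppose that it has $J'$ pins. Let $\omega^{ij}$ be the word obtained from $\omega$ by replacing $\omega'$ with the pin $e_ie_j^\top$. Then $\omega=\sum_{i,j}[\omega']_{ij}\,\omega^{ij}$, and $\sum_{i,j}|[\omega']_{ij}|\le n\fn{\omega'}$. By \eqref{eq:short} and the induction hypothesis,
\begin{align*}
\fn{\omega}&\le nC_2^{N'}n^{3J'+12}\cdot C_3^{N-N'+1}n^{3(J-J'+1)+12}\\
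&=C_3^Nn^{3J+12}\cdot n^{16}C_2^{N'}C_3^{1-N'} .
\end{align*}
Since $N'\ge\max\{2,\log n\}$, we have $n^{16}C_2^{N'}\le C_3^{N'/2}\le C_3^{N'-1}$. This proves \eqref{eq:long}.

\emph{Step 3: removing the factor $n^{12}$.} Apply \eqref{eq:long} to the word $(\omega\omega^\top)^q$. This gives $\op{\omega}^{2q}\le C_3^{2qN}n^{6qJ+12}$. Take $2q$-th roots and let $q\to\infty$.
\end{proof}

\subsection{The Norm}

Work on the event of Lemma~\ref{lem:words}. Regard the identity matrices as words with $N=J=0$, and define
\[
\tn{A}\triangleq\inf\Big\{\sum_l|c_l|\,C_3^{N(\omega_l)}n^{3J(\omega_l)}:\ A=\sum_lc_l\omega_l\Big\},
\]
where the sums are finite and $c_l\in\mathbb{C}$. This is finite because the pins span, and it dominates $\op{A}$ by \eqref{eq:words}. It is therefore a norm.

The numbers $N$ and $J$ are preserved by transposition and add under products, which gives (a). Part (b) holds with $C_0=2C_3$, after splitting $h$ into real and imaginary parts. The numbers $N$ and $J$ also add under brackets, so
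\[
\tn{H_{ab}\circ(XY^\top)}\le\tn{X}\,\tn{Y}
\]
for $X,Y$ of types $(a,0),(b,0)$. The case $(a,b)=(1,2)$ is (c). The case $a=b$ with $X=Y$ real gives (d), because $\op{I\circ(XX^\top)}=\|X\|_{2,\infty}^2$. \hfill$\square$

\section{An Auxiliary Lemma}

In the remaining appendices we work on the event of Theorem~\ref{thm:norm}. Write $P=\Us\Us^\top$ and $P'=\Vs\Vs^\top$.

\begin{lemma}\label{lem:svd}
There is an absolute constant $C$ such that the following holds. Let $\Delta$ be real with $\gamma\triangleq C\ell^3\kappa\tn{\Delta}\le1$. Then $Z=\mathcal{T}_r(\Ms+\Delta)$ has rank $r$. Let $\tilde U\tilde\Sigma\tilde V^\top$ be a compact SVD of $Z$, and let $E=Z-\Ms$.
\begin{enumerate}[label=(\alph*)]
\item There is an orthogonal $O$ such that, with $U=\tilde UO$, $V=\tilde VO$ and $S=O^\top\tilde\Sigma O$, the matrices $U$, $V$, $S$, $US^{1/2}$, $VS^{1/2}$ are within $\gamma$ in $\tn{\cdot}$ of $\Us$, $\Vs$, $\Ss$, $\Us\Ss^{1/2}$, $\Vs\Ss^{1/2}$, respectively.
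\item $\tn{E}\le C\ell^3\tn{\Delta}$ and $\tn{Z^\dagger}\le C\ell\kappa$.
\item $\tn{(\R-\Id)(E)}\le C\delta\tn{E}$, and\\ $\tn{(I-P)E(I-P')}\le C\gamma\tn{E}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Norm a block matrix by the sum of the norms of its blocks. Let $\mathcal{M}$ and $\mathcal{A}$ be the symmetric dilations of $\Ms$ and $\Ms+\Delta$. With $Q_\pm=2^{-1/2}[\Us^\top,\pm\Vs^\top]^\top$,
\[
(\lambda-\mathcal{M})^{-1}=\lambda^{-1}I+\sum_\pm Q_\pm\big((\lambda\mp\Ss)^{-1}-\lambda^{-1}I\big)Q_\pm^\top .
\]
Let $\lambda$ run over the boundary of
\[
\{1/(2\kappa)\le|\lambda|\le2,\ |\arg\lambda|\le\pi/4\}.
\]
There $|\lambda\mp x|$ is at least a constant multiple of $|\lambda|+x$ for $x\in[1/\kappa,1]$. Theorem~\ref{thm:norm}(b) therefore bounds the resolvent by $O(\ell/|\lambda|)$. A Neumann series gives the same bound for $(\lambda-\mathcal{A})^{-1}$, and bounds the difference of the two resolvents by $O(\ell^2\tn{\Delta}/|\lambda|^2)$.

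By Weyl's inequality, the contour encloses exactly the $r$ largest eigenvalues of $\mathcal{A}$. With $\tilde Q=2^{-1/2}[\tilde U^\top,\tilde V^\top]^\top$, we thus have
\[
\mathcal{A}_\theta\triangleq\frac1{2\pi\mathrm{i}}\oint\lambda^\theta(\lambda-\mathcal{A})^{-1}\mathrm{d}\lambda=\tilde Q\tilde\Sigma^\theta\tilde Q^\top .
\]
Integration shows that $\tn{\mathcal{A}_\theta-Q_+\Ss^\theta Q_+^\top}$ is $O(\ell^2\kappa\tn{\Delta})$ for $\theta\in\{0,\frac12\}$ and $O(\ell^3\tn{\Delta})$ for $\theta=1$. It also gives $\tn{\mathcal{A}_{-1}}=O(\ell\kappa)$. The off-diagonal blocks of $\mathcal{A}_{\pm1}$ give (b).

Put $Q=\mathcal{A}_0Q_+(Q_+^\top\mathcal{A}_0Q_+)^{-1/2}$. Then $Q=\tilde QO$ with $O$ orthogonal, and the binomial series gives $\tn{Q-Q_+}=O(\ell^2\kappa\tn{\Delta})$. Part (a) follows from $S=Q^\top\mathcal{A}_1Q$ and $QS^{1/2}=\mathcal{A}_{1/2}Q$.

Finally, $(I-UU^\top)E(I-P')=0$. Together with (a), this gives the second bound in (c). It also gives
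\[
E=U(E^\top U)^\top+\big((I-UU^\top)E\Vs\big)\Vs^\top,
\]
so the first bound follows from Theorem~\ref{thm:norm}(c).
\end{proof}

The spectral estimate is the case $\Delta=(\R-\Id)(\Us\Ss\Vs^\top)$, for which $\tn{\Delta}=O(\ell\delta)$.

\section{Proof of Theorem \ref{thm:main}}

In this appendix, $\Lambda$ denotes a power of $K$ whose exponent depends only on the length of the method. It may increase from one occurrence to the next. The norm $\tn{z}$ of a state is the largest norm of an entry, and linear maps on states carry the induced norm.

For $\zeta\in\mathbb{C}$, let $\R_\zeta=\Id+(\zeta/\delta)(\R-\Id)$. Let $\Phi_\zeta$ be the iteration map with $\R_\zeta$ in place of $\R$. We allow complex states, and read (I4) as its normal equation. For the first factor this is $\R_\zeta(XY^\top-\Ms)Y=0$. Then $\Phi_0$ is the fully observed iteration and $\Phi_\delta$ is the sampled one. Taking $z=z_\star$ in \eqref{eq:local} shows that $z_\star$ is a solution state.

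Put $W_0=I_r$, $W_1=\Us$ and $W_2=\Vs$. A \emph{reference matrix} of type $(a,b)$ is a matrix
\[
W_ah(\Ss)W_b^\top+h_0(I-W_aW_a^\top),
\]
where the second term is present only if $a=b\ne0$. We require that $h$ and the scalar $h_0$ do not depend on the target, that $|h_0|\le\Lambda$, and that $h$ is holomorphic and bounded by $\Lambda$ within distance $1/\Lambda$ of $\II$. By Theorem~\ref{thm:norm}(b) and Cauchy's estimate, a reference matrix has norm at most $\Lambda$. Sums, products and transposes of reference matrices are reference matrices.

\subsection{Analyticity}

\begin{lemma}\label{lem:analytic}
Every available matrix is a holomorphic function of $(z,\zeta)$, with norm at most $\Lambda$, on the set where $\tn{z-z_\star}$ and $|\zeta|$ are less than $1/\Lambda$. Its value at $(z_\star,0)$ is a reference matrix.
\end{lemma}

\begin{proof}
We use induction on the instructions. For (I1) and (I3), the claim follows from Theorem~\ref{thm:norm}(a)--(c). By Cauchy's estimate, shrinking the domain keeps all earlier results within any prescribed distance $1/\Lambda$ of their reference values.

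In (I2), the reference argument has spectrum in $h(\II)\cup\{h_0\}$, a real interval and possibly one more point. On the contour at distance $1/(2K)$ from this set, its resolvent is a reference matrix. A Neumann series bounds the resolvent of nearby arguments, and Cauchy's formula for $\varphi(A)$ gives the claim.

In (I4), suppose that $Y$ is the given factor. Its reference value is $\Vs h(\Ss)$, with $|h|\ge1/K$ on $\II$. By Theorem~\ref{thm:norm}(c), the linear map $X\mapsto\R_\zeta(XY^\top)Y$ is a small perturbation of $X\mapsto Xh(\Ss)^2$, whose inverse has norm at most $\Lambda$. A Neumann series shows that the normal equation has a unique solution, which is bounded and holomorphic. Its reference value is $\Us\Ss h(\Ss)^{-1}$.
\end{proof}

\subsection{The Linearization}

Let $\Lin=D\Phi_0(z_\star)$ and $\rho_1=(\rho+\bar\rho)/2$.

\begin{lemma}\label{lem:linear}
There is a real projection $\Pi$ on the state space such that $\Lin\Pi=\Pi\Lin=\Pi$ and $\tn{\Lin^k-\Pi}\le\Lambda\rho_1^k$ for all $k\ge0$.
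\end{lemma}

\begin{proof}
Let $(\Delta_j)$ be a perturbation of the state. Under full observation, (I4) is a combination of products and an inverse. The product rule and Cauchy's formula therefore express each entry of $\Lin(\Delta_j)$ through finitely many sums and contour integrals of terms $A\Delta_jB$ and $A\Delta_j^\top B$, with reference matrices $A,B$.

If $\Delta_j$ has type $(a,0)$, write $\Delta_j=W_aS_j+T_j$ with $W_a^\top T_j=0$. Each of the above terms is then a sum of expressions
\begin{gather*}
W_{a'}h(\Ss)S_jg(\Ss),\qquad W_{a'}h(\Ss)S_j^\top g(\Ss),\\
T_jg(\Ss).
\end{gather*}
Consequently, $\Lin$ acts on the vector $([S_j]_{uv},[S_j]_{vu})_j$ by a matrix $\Gamma_1(\sigma_u,\sigma_v)$, where $\sigma_u=[\Ss]_{uu}$. It acts on the tuple of $v$-th columns of the $T_j$ by a matrix $\Gamma_2(\sigma_v)$, which mixes only entries of equal type. The matrix
\[
\Gamma(x,y)=\Gamma_1(x,y)\oplus\Gamma_2(y)
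\]
does not depend on the target, and its size is bounded in terms of the length of the method. It is holomorphic and bounded by $\Lambda$ for $x,y$ within $1/\Lambda$ of $\II$.

Fix $x,y\in\II$ and consider a $3\times3$ target of rank two with singular values $x,y$. For this target, $\Gamma(x,y)$ is the matrix of $\Lin$ on an invariant subspace. Inequality \eqref{eq:local} gives $\|z_{k+1}-z_k\|\le2C\rho^k\|z-z_\star\|$. Differentiating at $z_\star$, we find $\Gamma^k(\Gamma-I)=O(\rho^k)$. Hence every eigenvalue of $\Gamma(x,y)$ equals $1$ or has modulus at most $\rho$, and the eigenvalue $1$ is semisimple.

The region $\{|\lambda|\ge\rho_1,\ |\lambda-1|\ge(1-\rho_1)/2\}$ is at distance at least $1/(2K)$ from these eigenvalues. On it, Cramer's rule bounds $(\lambda-\Gamma(x,y))^{-1}$ by $\Lambda$. This step does not involve the constant in \eqref{eq:local}. By a Neumann series, the bound persists for complex $x,y$ within $1/\Lambda$ of $\II$.

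On that domain, the spectral projector $\Gamma_\infty(x,y)$ for the disc around $1$ is holomorphic. The identity $(\Gamma-I)\Gamma_\infty=0$ holds on $\II\times\II$, and hence on the whole domain because $\II$ has nonempty interior. Therefore
\[
\Gamma^k-\Gamma_\infty=\frac1{2\pi\mathrm{i}}\oint_{|\lambda|=\rho_1}\lambda^k(\lambda-\Gamma)^{-1}\mathrm{d}\lambda
\]
has entries of modulus at most $\Lambda\rho_1^k$ there.

Now return to the given target. Multiplying each $[S]_{uv}$ by $\psi(\sigma_u,\sigma_v)$, for a holomorphic $\psi$, is the map
\[
S\mapsto\frac1{(2\pi\mathrm{i})^2}\oint\!\!\oint\psi(x,y)(x-\Ss)^{-1}S(y-\Ss)^{-1}\mathrm{d}x\,\mathrm{d}y .
\]
By Theorem~\ref{thm:norm}(a),(b), its norm is at most $\Lambda\sup|\psi|$. The same holds for $T\mapsto T\psi(\Ss)$. Apply this to the entries of $\Gamma^k-\Gamma_\infty$, and let $\Pi=\lim_k\Lin^k$.
\end{proof}

\subsection{The Solution States}

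Define
\[
\Psi(z)=\Pi(z-z_\star)+(I-\Pi)(z-\Phi_0(z)).
\]
Its derivative at $z_\star$ is $I-(\Lin-\Pi)$. This commutes with $\Lin$, and its inverse $I+\sum_{k\ge1}(\Lin^k-\Pi)$ has norm at most $\Lambda$. By Lemma~\ref{lem:analytic}, the second derivative of $\Psi$ is bounded by $\Lambda$ on a ball of radius $1/\Lambda$. The inverse function theorem gives a holomorphic inverse $\Psi^{-1}$, bounded by $\Lambda$, on a ball $\mathcal{B}$ of radius $1/\Lambda$ about $0$.

\begin{lemma}\label{lem:manifold}
For every $g\in\mathcal{B}\cap\operatorname{ran}\Pi$, the state $\Psi^{-1}(g)$ is a solution state. For $|\zeta|<1/\Lambda$, it is fixed by $\Phi_\zeta$ and yields the estimate $\Ms$.
\end{lemma}

\begin{proof}
Use Definition~\ref{def:conv} for the given target. Near $z_\star$, the map $z\mapsto z_\infty$ is a uniform limit of continuous maps. By \eqref{eq:local} and $\Lin^k\to\Pi$, it is differentiable at $z_\star$ with derivative $\Pi$. Hence
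\[
g\mapsto\Pi\big((z_\star+g)_\infty-z_\star\big)
\]
is a continuous map on the real part of $\operatorname{ran}\Pi$, defined near $0$, and equal to $g+o(\|g\|)$. By Brouwer's fixed point theorem, its image contains a neighborhood of $0$.

Since $z_\infty$ is a fixed point, $\Psi(z_\infty)=\Pi(z_\infty-z_\star)$. Thus $\Psi^{-1}(g)$ is a solution state for all sufficiently small real $g\in\operatorname{ran}\Pi$. The equations that define a solution state are holomorphic in $g$. By the identity theorem, they hold on all of $\mathcal{B}\cap\operatorname{ran}\Pi$.

At a solution state all queries vanish. By induction on the instructions, replacing $\Id$ with $\R_\zeta$ then changes no result. For (I4), this uses the uniqueness shown in Lemma~\ref{lem:analytic}.
\end{proof}

\subsection{Convergence of the Sampled Iteration}

Let $F_\zeta=\Psi\circ\Phi_\zeta\circ\Psi^{-1}$, and write its argument as $g+\xi$ with $g\in\operatorname{ran}\Pi$ and $\xi\in\ker\Pi$. We have $F_\zeta(g)=g$ by Lemma~\ref{lem:manifold}, and $DF_0(0)=\Lin$. Integrate $DF_\delta$ from $g$ to $g+\xi$ and apply Cauchy's estimates. This gives
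\[
\tn{F_\delta(g+\xi)-g-\Lin\xi}\le\Lambda\big(\tn{g}+\tn{\xi}+\delta\big)\tn{\xi}.
\]
On $\ker\Pi$, define $|\xi|=\sup_{k\ge0}\rho_1^{-k}\tn{\Lin^k\xi}$. By Lemma~\ref{lem:linear}, $\tn{\xi}\le|\xi|\le\Lambda\tn{\xi}$ and $|\Lin\xi|\le\rho_1|\xi|$. Write $\Psi(z_k)=g_k+\xi_k$ for the sampled iterates. As long as $\tn{g_k}$, $|\xi_k|$ and $\delta$ are at most $1/\Lambda$, we obtain
\begin{equation}\label{eq:contract}
|\xi_{k+1}|\le\bar\rho\,|\xi_k|,\qquad\tn{g_{k+1}-g_k}\le|\xi_k| .
\end{equation}

All instructions commute with an orthogonal change of basis in $\mathbb{R}^r$. We may therefore replace $U_0,\Sigma_0,V_0$ by the matrices $U,S,V$ of Lemma~\ref{lem:svd}. That lemma and Cauchy's formula for $h(S)$ give $\tn{z_0-z_\star}\le\Lambda\delta$.

If the exponent in \eqref{eq:p} is large enough, induction shows that \eqref{eq:contract} holds for every $k$, because $\sum_k|\xi_k|\le K|\xi_0|\le\Lambda\delta$. Hence $z_k$ tends to a solution state $z_\infty$, with
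\[
\tn{z_k-z_\infty}\le\Lambda\delta\bar\rho^{\,k},\qquad\tn{z_k-z_\star}\le\Lambda\delta .
\]
By Lemma~\ref{lem:analytic}, the designated factors have norm at most $\Lambda$ and approach their limits $X_\infty,Y_\infty$ at the same rate. Finally,
\[
M_k-\Ms=(X_k-X_\infty)Y_k^\top+X_\infty(Y_k-Y_\infty)^\top .
\]
Parts (a) and (d) of Theorem~\ref{thm:norm} now give \eqref{eq:c1}--\eqref{eq:c3}. \hfill$\square$

\section{Proofs for Section \ref{sec:app}}

\subsection{Proof of Corollary \ref{cor}}

We use the standard criterion for a manifold of fixed points. Suppose that the solution states contain a smooth manifold of dimension $l$ through $z_\star$, and that all but $l$ eigenvalues of $\Lin$, counted with multiplicity, have modulus less than $\rho$. Then \eqref{eq:local} holds. Indeed, the derivation of \eqref{eq:contract} applies in each fixed dimension, with $\zeta=0$ and with any smooth chart that is tangent to the identity and flattens the manifold.

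Let $\Jac$ be the derivative at $z_\star$ of the product of the factors. The factorizations of $\Ms$ near $z_\star$ form a manifold with tangent space $\ker\Jac$. The Hessian of the fully observed loss is $\Jac^*\Jac$, and its nonzero eigenvalues are those of $\Jac\Jac^*$.

\emph{VGD and depth $q$.} For two factors,
\[
\Jac\Jac^*(Z)=\Us\Ss\Us^\top Z+Z\Vs\Ss\Vs^\top,
\]
whose nonzero eigenvalues lie in $[1/\bar\kappa,2]$. At depth $q$, the nonzero eigenvalues have the form $\sigma_u^{2-2/q}$ or $\sum_{j=0}^{q-1}\sigma_u^{2j/q}\sigma_v^{2(q-1-j)/q}$, and lie in $[\bar\kappa^{2/q-2},q]$. A Hessian eigenvalue $\lambda$ gives the eigenvalue $1-s\lambda$ of $\Lin$.

\emph{BGD.} The balancing term adds $\Jac_2^*\Jac_2$ to the Hessian, where $\Jac_2^*(S)=(\Us\Ss^{1/2}S,-\Vs\Ss^{1/2}S)$ for symmetric $S$. We have $\Jac\Jac_2^*=0$ and $\Jac_2\Jac_2^*(S)=\Ss S+S\Ss$. So the nonzero eigenvalues remain in $[1/\bar\kappa,2]$. The kernel has dimension $r(r-1)/2$, which is the dimension of the manifold of balanced factorizations.

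\emph{Heavy ball.} The state includes the displacement. A Hessian eigenvalue $\lambda$ gives the roots of $x^2-(1+\beta-s\lambda)x+\beta$. They have modulus $\sqrt\beta=\rho_0$ for $\lambda\in[1/\bar\kappa,2]$, and they equal $1$ and $\beta$ for $\lambda=0$.

\emph{ScaledGD.} Here $\Lin=I-s\mathcal{D}\Jac^*\Jac$, where $\mathcal{D}$ multiplies both factors on the right by $\Ss^{-1}$. The map $\Jac\mathcal{D}\Jac^*(Z)=PZ+ZP'$ has its nonzero eigenvalues in $\{1,2\}$.

In each case the method converges locally at rate $\rho=(\rho_0+\bar\rho)/2$ and has a conditioning bound $O(\bar\kappa)$. Theorem~\ref{thm:main} applies. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:explicit}}

Here $\lesssim$ and $O(\cdot)$ refer to $\tn{\cdot}$ and hide a fixed power of $2\ell$. Let $\eta$ be the reciprocal of a sufficiently high power of $2\ell$. By the choice of $c_1$, we may assume $\kappa\delta\le\eta^2$ in (a) and $\kappa^2\delta\le\eta^2$ in (b). Put $E_k=M_k-\Ms$. Lemma~\ref{lem:svd} gives $\tn{E_0}\lesssim\delta$.

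Suppose that $Z=\Ms+E$ has rank at most $r$ and $\tn{E}\lesssim\eta/\kappa$. Then Lemma~\ref{lem:svd} applies with $\Delta=E$. It shows that the projectors $P_Z,P_Z'$ onto the column and row spaces of $Z$ equal $P+O(\eta)$ and $P'+O(\eta)$, and that $\R(E)=E+O(\delta\tn{E})$. It also shows that $\tn{E}$ is comparable to
\[
\mathcal{N}(E)\triangleq\tn{PEP'}+\tn{PE(I-P')}+\tn{(I-P)EP'} .
\]
In each of the next three cases the new error $E^+$ is $O(\tn{E})$, so the induction keeps the error in this range.

\emph{SVP.} The next estimate is $\mathcal{T}_r(\Ms-(\R-\Id)(E))$. Lemma~\ref{lem:svd}(b),(c) gives $\tn{E^+}\lesssim\delta\tn{E}$.

\emph{ScaledGD.} With $G=\R(E)$,
\begin{align*}
E^+&=E-s(P_ZG+GP_Z')+s^2GZ^\dagger G\\
&=E-\tfrac23(PE+EP')+O(\eta\tn{E}).
\end{align*}
The linear part multiplies the three blocks in $\mathcal{N}$ by $\pm1/3$. Hence $\mathcal{N}(E^+)\le\mathcal{N}(E)/2$.

\emph{ALS.} Take $V$ from Lemma~\ref{lem:svd}, and write the estimate after the first minimization as $(\Ms V+D)V^\top$. Since $Z(I-P_Z')=0$, its error is $E'=DV^\top+PE(I-P_Z')$. The normal equation is $D+(\R-\Id)(E')V=0$. By Theorem~\ref{thm:norm}(c), it has a unique solution, and $\tn{D}\lesssim\delta\tn{E}$. Thus $E'=PE(I-P')+O(\eta\tn{E})$. By symmetry, the second minimization gives
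\[
E^+=(I-P)E'P'+O(\eta\tn{E})=O(\eta\tn{E}).
\]

In all three cases $\tn{E_k}\lesssim2^{-k}\delta$, which proves (a).

\emph{VGD.} Rotate the initial factors as in Lemma~\ref{lem:svd}. They are then within $O(\kappa\delta)$ of $\Us\Ss^{1/2}$ and $\Vs\Ss^{1/2}$. Assume inductively that $X_j,Y_j$ are within $\eta/\kappa$ of these matrices for all $j\le k$. Then $\tn{E_j}\lesssim\eta/\kappa$, and
\begin{align*}
E_{j+1}&=E_j-s(X_jX_j^\top G_j+G_jY_jY_j^\top)+s^2G_jY_jX_j^\top G_j\\
&=\mathcal{K}(E_j)+O(s\eta\kappa^{-1}\tn{E_j}).
\end{align*}
Here $\mathcal{K}(E)=\frac12(LE+EL')$, with $L=I-2s\Us\Ss\Us^\top$ and $L'=I-2s\Vs\Ss\Vs^\top$.

Since $0\le1-2sx\le(1-sx)^2$ on $[1/\kappa,1]$, the function $h(x)=(1-2sx)^j$ has $[h]\lesssim(1-s/\kappa)^j$. Hence $\tn{L^j}\lesssim1$ and $\tn{L^jP}\lesssim(1-s/\kappa)^j$, and likewise for $L'$. The binomial theorem then gives, for every $E$,
\[
\mathcal{N}(\mathcal{K}^j(E))\lesssim\vartheta^j\tn{E},\qquad\vartheta\triangleq1-\frac{s}{2\kappa}.
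\]
Unrolling the recursion yields, for $j\le k$,
\[
\tn{E_j}\lesssim\vartheta^j\delta+\frac{s\eta}{\kappa}\sum_{i<j}\vartheta^{j-1-i}\tn{E_i}.
\]
By the discrete Gr\"onwall inequality, $\tn{E_j}\lesssim(1-\frac{s}{4\kappa})^j\delta$.

The factors therefore move by at most $O(\sum_{j\le k}s\tn{E_j})=O(\kappa\delta)$ in the first $k+1$ steps. Since $\kappa\delta\le\eta^2/\kappa$, this closes the induction and proves (b). \hfill$\square$

\end{document}
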